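# Regularity of calibrations and stability of minimizers in non-convex variational problems

Claude

*Autonomous unpublished manuscript*

*Régularité des calibrations et stabilité des minimiseurs pour des problèmes variationnels non convexes*

**Abstract.** We study the dual, in the sense of Bouchitté and Fragalà, of the Dirichlet problem

$$\inf\Big\{\int_\Omega f(x,u,\nabla u)\,dx \ :\ u=u_0 \text{ on }\partial\Omega\Big\}$$

in any dimension. The data are smooth, $f$ is elliptic and has superlinear power growth from below in the gradient, and the minimizers are assumed to be equi-Lipschitz. No convexity in $u$ is required. We construct a bounded solution of the dual problem (a calibration) which is $C^\infty$ away from the graph of the boundary datum. Its modulus of continuity is the best possible, and is determined by the growth of the energy near its minimum. A calibration continuous up to the boundary exists if and only if the minimizer is unique. If the energy grows at the exact order $2k$, the best Hölder exponent is $1/(2k-1)$.

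**Résumé.** On étudie le dual d'un problème de Dirichlet scalaire non convexe, elliptique et surlinéaire, à données régulières et à minimiseurs équi-lipschitziens. On construit une calibration bornée, de classe $C^\infty$ hors du graphe de la donnée au bord, dont le module de continuité est optimal. Il existe une calibration continue jusqu'au bord si et seulement si le minimiseur est unique. Si l'énergie croît exactement à l'ordre $2k$, le meilleur exposant de Hölder est $1/(2k-1)$.

## 1. Introduction

The purpose of this note is to determine how regular the optimal fields can be in the duality theory introduced in [3,4] for problems of the form

$$\mathcal I:=\inf\Big\{E(u):=\int_\Omega f(x,u,\nabla u)\,dx\ :\ u\in u_0+W^{1,p}_0(\Omega)\Big\},\tag{1}$$

where $f(x,t,z)$ is convex in $z$ but not in $t$. In the dual problem one maximizes the flux of a bounded divergence-free field on $\Omega\times\mathbb R$, subject to a pointwise convex constraint. An optimal field is called a *calibration*. In [3] calibrations are obtained for convex $f$, for $N=1$, and for a class of integrands with linear growth (see also [5]). Their existence in general is left open in [3,4].

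In the convex case the calibration of [3] is affine in $t$, and smooth when the minimizer and the data are. We ask what remains of this regularity when convexity is lost. The answer is already visible for $u_0=0$ and the two-wells integrand

$$f(t,z)=\tfrac12|z|^2-\tfrac\lambda2t^2+\tfrac14t^4$$

on a smooth bounded domain with first Dirichlet eigenvalue $\lambda_1$:

– if $\lambda<\lambda_1$, there is a calibration of class $C^\infty$ up to the boundary;

– if $\lambda=\lambda_1$, there is one of class $C^{0,1/3}$, and none has a larger Hölder exponent near any point of $\partial\Omega\times\{0\}$;

– if $\lambda>\lambda_1$, there is a bounded one, smooth in $\Omega\times\mathbb R$, and none is continuous up to the boundary near any point of $\partial\Omega\times\{0\}$.

In the first two cases the minimizer is $u=0$. Thus the dual solution detects a loss of stability while the primal one remains smooth. For smooth elliptic problems with equi-Lipschitz minimizers, we prove that a bounded calibration always exists (Theorem 2.1), and that its optimal modulus of continuity is equivalent to a growth inequality for $E$ (Theorem 2.2). We also find the sharp error made by restricting the dual problem to Lipschitz fields, when the minimizer is degenerate of finite order or not unique (Theorem 2.4).

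The classical source of smooth calibrations is the Weierstrass theory (see [7] for a recent account). It presupposes a foliation by extremals, which need not exist globally. For $N=1$, our problem is close to that of regular strict subsolutions of Hamilton–Jacobi equations, solved on closed manifolds by Fathi and Siconolfi [10] and Bernard [2]. Calibrations are used to prove uniqueness in [1]. For the Plateau problem, Dimler and Lee [9] derive uniqueness from the regularity of a calibration, and ask which boundaries are spanned by continuously calibrated minimizers. Corollary 2.3(a) answers the analogous question for (1). We know of no earlier result relating the modulus of continuity of calibrations to the growth of the energy, even for $N=1$.

Our approach is to place all the minimizers in one foliation, whose other leaves need not be extremals. We then move the boundary values of the outer leaves apart, as fast as the growth of $E$ allows. This gives an explicit field which is admissible near the minimizers. Elsewhere we correct it by a separation argument in the spirit of Sullivan [16].

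## 2. The regularity result

Let $\Omega\subset\mathbb R^N$, $N\ge1$, be bounded, open and connected, with smooth (that is, $C^\infty$) boundary. Let $u_0\in C^\infty(\overline\Omega)$ and $f\in C^\infty(\overline\Omega\times\mathbb R\times\mathbb R^N)$. Throughout the note we assume that

$$f_{zz}\ \text{is positive definite;}\tag{2}$$

$$f(x,t,z)\ge\alpha|z|^p-\delta\quad\text{for some }\alpha,\delta>0,\ p>1;\tag{3}$$

$$\text{the set }\mathcal M\text{ of minimizers of (1) is bounded in }W^{1,\infty}(\Omega).\tag{4}$$

We denote by $f^*$ the Fenchel conjugate of $f$ in $z$, which is finite and smooth. A field $\sigma=(\sigma^x,\sigma^t)\in L^\infty(\Omega\times\mathbb R;\mathbb R^{N+1})$ is *admissible* if

$$\operatorname{div}\sigma=0,\qquad \rho_\sigma:=\sigma^t-f^*(x,t,\sigma^x)\ge0\quad\text{a.e.}$$

The flux of a bounded divergence-free field across the graph of a Lipschitz function $v$ is

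$$\Phi_\sigma(v):=\lim_{\eta\to0^+}\frac1\eta\int_0^\eta\!\!\int_\Omega\sigma(x,v+h)\cdot(\nabla v,-1)\,dx\,dh.\tag{5}$$

By the Gauss–Green formula, the limit exists and depends only on the trace of $v$. Admissible fields satisfy $\Phi_\sigma(u_0)\le\mathcal I$, and calibrations are those giving equality. We set

$$\Sigma:=\{(x,u_0(x)):x\in\partial\Omega\}.$$

A *modulus* is a concave increasing bijection $\omega$ of $[0,+\infty)$. The letters $c,C$ denote positive constants which may change from line to line.

**Theorem 2.1.** *Under assumptions (2)–(4), there exists a calibration $\overline\sigma$ which is smooth on $(\overline\Omega\times\mathbb R)\setminus\Sigma$ and constant for large $|t|$. In $\Omega\times\mathbb R$, the function $\rho_{\overline\sigma}$ vanishes exactly on the graphs of the minimizers.*

**Theorem 2.2.** *Under the same assumptions, $\overline\sigma$ can be chosen so that, for every modulus $\omega$, the following are equivalent:*

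(i) *there are a calibration $\sigma$ and a ball $B$ centred at a point of $\Sigma$ such that $|\sigma^x(x,t)-\sigma^x(x,t')|\le C\omega(|t-t'|)$ in $B\cap(\Omega\times\mathbb R)$;*

(ii) *there is $\bar u\in\mathcal M$ such that, with $\Delta(v):=\min\{1,\|\nabla v-\nabla\bar u\|_{L^1}\}$,*

$$E(v)-\mathcal I\ \ge\ c\,\Delta(v)\,\omega^{-1}\big(c\,\Delta(v)\big)\qquad\forall v\in u_0+W_0^{1,p}(\Omega);\tag{6}$$

(iii) *$|\overline\sigma(X)-\overline\sigma(X')|\le C\omega(|X-X'|)$ for all $X,X'\in\Omega\times\mathbb R$.*

When the minimizer $\bar u$ is unique, we call *order* of $\bar u$ the least integer $k\ge1$ such that $E(v)-\mathcal I\ge c\,\Delta(v)^{2k}$ for all competitors $v$. We set $k=\infty$ if there is no such integer.

**Corollary 2.3.** *Assume (2)–(4).*

(a) *A calibration continuous on $\overline\Omega\times\mathbb R$ exists if and only if the minimizer is unique.*

(b) *If the minimizer is unique, of order $k$, a calibration of class $C^{0,\gamma}(\overline\Omega\times\mathbb R)$, $0<\gamma\le1$, exists if and only if $\gamma\le1/(2k-1)$.*

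(c) *A unique minimizer has order $1$ if and only if its second variation is positive definite. In this case $\overline\sigma\in C^\infty(\overline\Omega\times\mathbb R)$.*

Our last result concerns two restrictions of the dual problem. Let $\mathcal I_L^*$ be the supremum of $\Phi_\sigma(u_0)$ over admissible $L$-Lipschitz fields. Following [3, Remark 3], we also consider calibrations on a strip $\Omega\times(-M,M)$, with $M>\max_{u\in\mathcal M}\|u\|_\infty$. These are defined by imposing the constraints in the strip only, and computing the flux across a minimizer.

**Theorem 2.4.** *Assume (2)–(4).*

(a) *As $L\to\infty$, the gap $\mathcal I-\mathcal I_L^*$ is comparable to $L^{-k/(k-1)}$ if the minimizer is unique and of order $1<k<\infty$. It is comparable to $L^{-1}$ if the minimizer is not unique.*

(b) *There is a bounded calibration on $\Omega\times(-M,M)$ which is a polynomial in $t$ if and only if the minimizer is unique and of order $1$.*

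**Remark 1.** Assumption (4) holds for $f=\varepsilon|z|^2+g(t)$, with $g$ smooth, bounded below, and $tg'(t)>0$ for large $|t|$. Indeed, truncation bounds the minimizers, and linear elliptic estimates bound their gradients. We do not treat Neumann conditions, nor the discontinuous integrands of the free-boundary problems in [3].

**Remark 2.** Condition (i) involves one component, one variable and a neighbourhood of one point. For instance, if it holds with a Hölder exponent larger than $1/3$, then the minimizer is unique and nondegenerate, and there is a globally smooth calibration.

**Remark 3.** Polynomial fields are those used in the sum-of-squares relaxations of [8]. Theorem 2.4(b) characterizes when a finite degree in $t$ suffices, the coefficients being arbitrary bounded functions of $x$.

## 3. Construction of the calibration

Fix $d\in C^\infty(\overline\Omega)$, positive in $\Omega$ and equal to $\operatorname{dist}(\cdot,\partial\Omega)$ near $\partial\Omega$. We write $\mathcal E(v):=-\operatorname{div}f_z(x,v,\nabla v)+f_t(x,v,\nabla v)$, and

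$$\ell_\sigma(x,t,z):=f-\sigma\cdot(z,-1)=\rho_\sigma+\mathcal F(x,t,z,\sigma^x),\tag{7}$$

where $\mathcal F(x,t,z,q):=f(x,t,z)+f^*(x,t,q)-q\cdot z\ge0$. If $\sigma$ is bounded, divergence free and continuous in $\Omega\times\mathbb R$, and $v_0$ is Lipschitz, then by density

$$E(v)-\Phi_\sigma(v_0)=\int_\Omega\ell_\sigma(x,v,\nabla v)\,dx\qquad\forall v\in v_0+W^{1,p}_0(\Omega).\tag{8}$$

Set $\Theta(e):=\min\{e,e^2\}$. For bounded $t$, assumption (2) gives

$$\mathcal F\ge c\,\Theta(|z-f^*_q(x,t,q)|)\ \text{ for bounded }q,\qquad \mathcal F\ge c\,\Theta(|q-f_z(x,t,z)|)\ \text{ for bounded }z.\tag{9}$$

### 3.1. A curve through all the minimizers

By (4) and classical regularity theory [14, Chapter 4], $\mathcal M$ is compact in $C^m(\overline\Omega)$ for every $m$. It is totally ordered, by a standard argument (*cf.* [15]). Indeed, if $u,v\in\mathcal M$, then $\min\{u,v\}\in\mathcal M$, because $E(\min\{u,v\})+E(\max\{u,v\})=E(u)+E(v)$. The nonnegative function $u-\min\{u,v\}$ then solves a linear elliptic equation. By the strong maximum principle and Hopf's lemma, it is either zero or at least $cd$.

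Let $u^-$ be the least minimizer and $\mu(v):=\int_\Omega(v-u^-)$. Then $\mu$ is a homeomorphism of $\mathcal M$ onto a compact set $\mathcal S$, with $\min\mathcal S=0$. We put $s^*:=\max\mathcal S$, so that uniqueness means $s^*=0$.

**Lemma 3.1.** *There are an interval $I=[-s_0,s^*+s_0]$, $s_0>0$, and a smooth function $(x,s)\mapsto U_s(x)$ on $\overline\Omega\times I$ such that, with $W:=\partial_sU_s$ and $\phi(s):=E(U_s)-\mathcal I$:*

(a) *$U_s=u_0$ on $\partial\Omega$, $\mu(U_s)=s$, and $W\ge cd$;*

(b) *$\{\phi=0\}=\mathcal S$, and $\mathcal M=\{U_s:s\in\mathcal S\}$;*

(c) *$\mathcal E(U_s)$ equals the constant $\phi'(s)$ for $s$ near $\mathcal S$.*

*For $s\in\mathcal S$, one has $\phi''(s)>0$ if and only if the second variation at $U_s$ is positive definite.*

**Proof.** Fix $u\in\mathcal M$, and let $\mathcal L$ be the linearization of $\mathcal E$ at $u$, with Dirichlet conditions. It is symmetric and nonnegative. Hence its kernel is trivial or spanned by a positive first eigenfunction. Consider the system

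$$\mathcal E(v)=\lambda,\qquad\mu(v)=s,$$

for $\lambda\in\mathbb R$ and $v\in C^{2,1/2}(\overline\Omega)$ with trace $u_0$. Its linearization $(W,\dot\lambda)\mapsto(\mathcal LW-\dot\lambda,\int W)$ is Fredholm of index zero. It is injective: if $\mathcal LW=\dot\lambda$ and $\int W=0$, then $\int W\mathcal LW=0$, so $W\in\ker\mathcal L$, and so $W=0$.

The implicit function theorem gives a locally unique solution $(U_s,\lambda(s))$ for $s$ near $\mu(u)$, smooth in $(x,s)$ by elliptic regularity. At $s=\mu(u)$, the function $W$ is a positive multiple of $\mathcal L^{-1}1$ or of the first eigenfunction. Thus $W\ge cd$, and this persists for nearby $s$. Moreover $\phi'=\int W\mathcal E(U_s)=\lambda$, and $\phi''=\int W\mathcal LW$ at $s=\mu(u)$. This gives (c) and the last assertion.

By local uniqueness, a short arc of this curve contains all the minimizers whose parameter is in its range. Two such arcs agree near every point of $\mathcal S$ where both are defined. A partition of unity in $s$ therefore defines $U$, with the required properties, on a neighbourhood $O$ of $\mathcal S$.

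Only finitely many components $(s_1,s_2)$ of $[0,s^*]\setminus\mathcal S$ are not contained in $O$. On each of them take a cut-off $\chi(s)$, supported in $O$ and equal to $1$ near $s_1$ and $s_2$. Replace $W$ by $\chi W+(1-\chi)W_*$, where

$$W_*:=\Big(U_{s_2}-U_{s_1}-\int_{s_1}^{s_2}\chi W\,ds\Big)\Big/\int_{s_1}^{s_2}(1-\chi)\,ds .$$

Then $\int_\Omega W_*=1$, and $W_*\ge cd$ if the support of $\chi$ is small. Integration in $s$ completes the curve. $\square$

Since $\phi\ge0$ is smooth and its zeros are interior to $I$, we have $|\phi'|\le C\sqrt\phi$.

We shall use a continuous linear right inverse $\mathcal B$ of the divergence, acting on functions $g\in C^\infty(\overline\Omega)$ of zero mean, with values in $C^\infty(\overline\Omega;\mathbb R^N)$, such that

$$|\mathcal Bg|\le C\,d^{\,j+1}\sup|g/d^{\,j}|,\qquad j=0,1.$$

To construct it, solve $\operatorname{div}Y=g$ in a collar, with $Y$ parallel to $\nabla d$ and zero on $\partial\Omega$, by integrating along the normals. Then cut $Y$ off. The remainder has zero mean, is bounded by $C\sup|g|$, and is supported in a fixed compact set. It is the divergence of a smooth compactly supported field, given by Bogovskii's operator on a fixed subdomain [11, Section III.3].

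### 3.2. An explicit field

Let $u_s(x)$, $Z(x,s)\in\mathbb R^N$ and $R(x,s)\in\mathbb R$ be smooth on $\overline\Omega\times I$, with $w:=\partial_su_s>0$ in $\Omega\times I$. At the point $(x,u_s(x))$ set

$$\sigma^x:=f_z(x,u_s,\nabla u_s)-Z,\qquad\sigma^t:=\sigma^x\cdot\nabla u_s-f(x,u_s,\nabla u_s)+R.\tag{10}$$

For $Z=0$, $R=0$ this is the Weierstrass field. Changing variables gives $w\operatorname{div}\sigma=\operatorname{div}_x(w\sigma^x)+\partial_s(\sigma^t-\sigma^x\cdot\nabla u_s)$. Hence $\sigma$ is divergence free if and only if

$$\partial_sR=\operatorname{div}_x(wZ)+w\,\mathcal E(u_s).\tag{11}$$

Moreover,

$$\ell_\sigma(x,u_s,\nabla u_s)=R,\qquad\rho_\sigma(x,u_s)=R-\mathcal F(x,u_s,\nabla u_s,\sigma^x)\ge R-C|Z|^2,\tag{12}$$

where $C$ depends only on bounds for $u_s$, $\nabla u_s$ and $Z$. Finally, if $(u_s,Z,R)$ solves (11) and $\beta=\beta(s)$ is smooth, then $(u_s+\beta,Z,\widetilde R)$ solves (11) as well, where

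$$\widetilde R:=R+\int_0^s\Big\{\beta'\big[\operatorname{div}_xZ+\mathcal E(u_s+\beta)\big]+w\big[\mathcal E(u_s+\beta)-\mathcal E(u_s)\big]\Big\}ds.\tag{13}$$

We choose these objects in three steps.

*Step 1: fixed boundary values.* For $\varepsilon\in(0,1)$ let $R_0:=\phi\,[(1-\varepsilon)W+\varepsilon/|\Omega|]$. Then

$$g:=\partial_sR_0-W\mathcal E(U_s)=\big[(1-\varepsilon)\phi\,\partial_sW+W(\phi'-\mathcal E(U_s))\big]+\varepsilon\phi'\,(|\Omega|^{-1}-W).$$

Both terms have zero mean, because $\int W=1$ and $\int W\mathcal E(U_s)=\phi'$. The first is bounded by $C\phi d$, by Lemma 3.1(c) and because $\phi\ge c$ away from $\mathcal S$. The second is bounded by $C\varepsilon\sqrt\phi$.

Set $Z:=(\mathcal Bg)/W$. It is smooth up to $\partial\Omega$, since $\mathcal Bg$ vanishes there and $W$ has a simple zero there. The triple $(U_s,Z,R_0)$ solves (11), and

$$|Z|\le C(\phi d+\varepsilon\sqrt\phi),$$

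with $C$ independent of $\varepsilon$. We fix $\varepsilon$ so small that the term $C|Z|^2$ in (12) is at most $\varepsilon\phi/(4|\Omega|)$ wherever $\phi d^2\le\varepsilon^2$, for all leaves $U_s+\beta$ with $|\beta|\le1$.

*Step 2: moving the boundary values.* Let $\theta$ be the greatest convex function on $[0,s_0]$ such that

$$\theta(0)=0,\qquad r\theta(r)\le\min\{\phi(-r),\phi(s^*+r)\},$$

and also $\theta(r)\le e^{-1/r}$ if $s^*>0$. These upper bounds are positive and continuous for $r>0$. Hence $\theta$ is positive on $(0,s_0]$ and increasing. We choose a smooth convex function $\theta_1$ with

$$c\,\theta(r/2)\le\theta_1(r)\le\theta(r)$$

as follows.

– If $s^*=0$ and $\phi$ vanishes at $0$ to a finite order $2k$, take $\theta_1(r)=cr^{2k-1}$.

– Otherwise $\theta(r)=O(r^m)$ for every $m$. Take $\theta_1(r)=\int\theta(yr)\chi(y)\,dy$, where $\chi\in C_c^\infty(\frac12,1)$ is a probability density. Since $|\theta_1^{(m)}(r)|\le C_mr^{-m}\theta(r)$, all derivatives of $\theta_1$ vanish at $0$.

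Let $r:=\operatorname{dist}(s,[0,s^*])$ and $\beta(s):=\varepsilon_1\operatorname{sign}(s)\,\theta_1(r)$, with $\varepsilon_1>0$ small. In both cases $\beta$ is smooth, $\beta'>0$ outside $[0,s^*]$, and $r|\beta|\le\varepsilon_1\phi$. From now on

$$u_s:=U_s+\beta(s),$$

and $R$ is obtained from $R_0$ by (13). Both $Z$ and $\mathcal E(u_s)$ vanish identically for $s=0$ and $s=s^*$. So the integrand in (13) is $O(r\beta'+|\beta|)$, and

$$|R-R_0|\le Cr|\beta|\le C\varepsilon_1\phi.$$

For small $\varepsilon_1$ we obtain $\varepsilon\phi/(2|\Omega|)\le R\le C\phi$. The field (10) therefore satisfies

$$\rho_\sigma(x,u_s(x))\ge c\,\phi(s)\qquad\text{whenever }\ \phi(s)d(x)^2\le\varepsilon^2.\tag{14}$$

It is bounded. It is smooth off $\Sigma$, because $w=W+\beta'$ vanishes only on $\partial\Omega\times[0,s^*]$.

*Step 3: extension.* Let $I':=\{s:r\le s_0/2\}$, and let $Q$ be the union of the graphs of $u_s$ over $\overline\Omega$ for $s\in I'$. A smooth divergence-free field above a smooth graph $t=a(x)$ has the form $(\partial_tS,-\operatorname{div}_xS)$. Indeed, one may take

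$$S=S_0(x)+\int_a^t\sigma^x,\qquad\text{where }\operatorname{div}S_0=\sigma(x,a)\cdot(\nabla a,-1).$$

Put $\Lambda:=\delta+1$. Between the leaves $s^*+s_0/2$ and $s^*+s_0$, we interpolate by a cut-off from $S$ to $-\Lambda x/N$. We do the same below $Q$.

This gives a bounded divergence-free field on $\Omega\times\mathbb R$, still denoted by $\sigma$, which is smooth off $\Sigma$ and unchanged in $Q$. For large $|t|$ it equals $(0,\Lambda)$, and there $\rho_\sigma\ge1$ by (3). Since $R=0$ along the minimizers, (8) and (12) give $\Phi_\sigma(u_0)=\mathcal I$.

### 3.3. The correction

It remains to restore the constraint $\rho_\sigma\ge0$ away from the minimizers. Let $a,b\in C^\infty(\overline\Omega)$ satisfy $a<b$ in $\Omega$, and either $a<b$ on all of $\partial\Omega$ or $a=b$ on all of $\partial\Omega$. Set

$$D:=\{(x,t):x\in\overline\Omega,\ a(x)<t<b(x)\}.$$

In the first case, compact subsets of $D$ may meet the lateral boundary.

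**Lemma 3.2.** *Let $\sigma$ be bounded and continuous on $D$, with $\inf_{D\setminus K}\rho_\sigma>0$ for some compact $K\subset D$. Then at least one of the following holds:*

(A) *there is a smooth divergence-free field $\tau$, with compact support in $D$, such that $\inf_D\rho_{\sigma+\tau}>0$;*

(B) *there is $v\in W^{1,p}(\Omega)$, with $a\le v\le b$ and with the trace of $a$ or that of $b$, such that $|\{a<v<b\}|>0$ and*

$$J(v):=\int_{\{a<v<b\}}\ell_\sigma(x,v,\nabla v)\,dx\le0.$$

**Proof.** The set $\mathcal U:=\{\tau\in C_0(D;\mathbb R^{N+1}):\inf_D\rho_{\sigma+\tau}>0\}$ is open and convex. It is nonempty, as one sees by taking a large vertical field on $K$. Suppose that (A) fails. By the Hahn–Banach theorem there is a finite vector measure $T\neq0$ on $D$ which is nonpositive on $\mathcal U$ and vanishes on smooth divergence-free fields with compact support in $D$.

Let $h(X,\cdot)$ be the support function of $\{q:\rho_{\sigma+q}(X)>0\}$. Then

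$$h(X,(z,-1))=\ell_\sigma(X,z),\qquad h(X,P)=+\infty\ \text{ if }P\ne0,\ P^t\ge0.$$

We commute supremum and integral as in [6]. The set $\mathcal U$ is stable under finite continuous partitions of unity. In particular, every $q$ with $\rho_{\sigma+q}(X)>0$ is the value at $X$ of an element of $\mathcal U$. So $h(X,P)=\sup_i\tau_i(X)\cdot P$ for a dense sequence $(\tau_i)$ in $\mathcal U$. Write $T=P|T|$. Approximating Borel partitions in $L^1(|T|)$ by continuous ones gives $\int\max_{i\le n}\tau_i\cdot P\,d|T|\le0$. By monotone convergence,

$$\int_Dh(X,P)\,d|T|\le0 .$$

If $a=b$ on $\partial\Omega$, put $\widetilde\Omega:=\Omega$. Otherwise extend $a<b$ to a connected open set $\widetilde\Omega\supset\overline\Omega$. Let $\widetilde D:=\{x\in\widetilde\Omega,\ a<t<b\}$, and extend $T$ by zero. By de Rham's theorem, $T=D\varphi$ for some $\varphi\in BV_{\rm loc}(\widetilde D)$.

Every test function of zero mean supported in $\widetilde D\setminus D$ is the divergence of a test field on the connected set $\widetilde D$. That field is divergence free on $D$, so it is annihilated by $T$. Hence $\varphi$ is constant on $\widetilde D\setminus D$.

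By the coarea formula, some superlevel set $F$ of $\varphi$ has finite nonzero perimeter in $\widetilde D$ and satisfies $\int h(X,D\mathbf 1_F)\le0$. Its inner normal has negative $t$-component almost everywhere. Thus $F=\widetilde D\cap\{t<v(x)\}$ for some $v$ with $a\le v\le b$. On $\widetilde\Omega\setminus\overline\Omega$, either $v\equiv a$ or $v\equiv b$.

The subgraph of $v$ has locally finite perimeter in $\widetilde\Omega\times\mathbb R$. Its reduced boundary consists of that of $F$ in $\widetilde D$ and of pieces of the graphs of $a$ and $b$, so it has no vertical part. A bounded function with these properties belongs to $W^{1,1}_{\rm loc}$ [12, Section 4.1.5]. Therefore $J(v)=\int h(X,D\mathbf 1_F)\le0$, and $|\{a<v<b\}|>0$. Finally, (3) gives $\nabla v\in L^p(\Omega)$, and $v$ has the trace of $a$ or that of $b$. $\square$

**Proof of Theorem 2.1.** Remove from $\overline\Omega\times\mathbb R$ the graphs of all the minimizers. What remains consists of an upper region $\{t>U_{s^*}\}$, a lower region $\{t<U_0\}$, and the gaps $\{U_{s_1}<t<U_{s_2}\}$ between consecutive minimizers.

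Let $G$ be one of these regions. The lower one is treated like the upper one, so we omit it. We exhaust $G$ by sets $D_j$ as in Lemma 3.2, bounded by

$$a_j=U_{s_1+1/j},\quad b_j=U_{s_2-1/j}\quad\text{in a gap},\qquad\qquad a_j=u_{s^*+1/j},\quad b_j=j\quad\text{in the upper region}.$$

By (14) and Step 3, there is a compact set $K\subset G$ such that $\inf_{D_j\setminus K}\rho_\sigma>0$ for all large $j$. In a gap, we take for $K$ the set where $\phi d^2\ge\varepsilon^2$. It is empty for all but finitely many gaps.

We claim that (A) holds in some $D_j$. Otherwise (B) provides functions $v_j$ for all large $j$, and we reach a contradiction in two steps.

*Step 1: a subsequence of $v_j$ converges in $L^1$ to a minimizer.* In a gap, (8) and (12) give

$$E(v_j)-\mathcal I\le J(v_j)+\int_\Omega\big[R(x,s_1+\tfrac1j)+R(x,s_2-\tfrac1j)\big]dx\le o(1),$$

and the assertion follows. In the upper region $\ell_\sigma=f+\Lambda$ at height $j$. The same formulas give

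$$\int_{\{v_j<j\}}\big[f(x,v_j,\nabla v_j)+\Lambda\big]dx\le\Phi_j+\Lambda|\Omega|+\int_{\{v_j=a_j\}}R(x,s^*+\tfrac1j)\,dx,$$

where $\Phi_j$ is the flux corresponding to the trace of $v_j$.

If this trace were $j$, we would have $\Phi_j=-\Lambda|\Omega|$. Since $f+\Lambda\ge1$ and $R\to0$ uniformly, this would force $v_j\equiv j$, which is excluded. So the trace is that of $a_j$, and $\Phi_j=E(a_j)-\int R\to\mathcal I$.

By (3), $v_j$ is bounded in $W^{1,p}$. Hence $\mathbf 1_{\{v_j<j\}}\to1$ in measure, and a subsequence of $v_j$ converges weakly to some $v$ with trace $u_0$. We apply lower semicontinuity [13] to the integrand $y\,(f+\Lambda)$, which is nonnegative and convex in $z$, with $y=\mathbf 1_{\{v_j<j\}}$. It gives $E(v)\le\mathcal I$.

*Step 2: $J(v_j)>0$ for large $j$ in this subsequence.* Take $\chi\in C_c^\infty(G;[0,1])$ with $\chi=1$ on $K$, and let

$$A_j:=\{x:(x,v_j(x))\in\operatorname{supp}\chi\}.$$

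The support of $\chi$ is at a positive distance from the graphs of the minimizers, so $|A_j|\to0$. By (7), (9) and the choice of $K$,

$$\ell_\sigma\ge c(1+|z|)-C\chi\qquad\text{on }\operatorname{supp}\chi .$$

The function $\zeta_j:=\chi(\cdot,v_j)$ belongs to $W_0^{1,1}(\Omega)$ and vanishes outside $A_j$. By the Sobolev inequality,

$$\int_\Omega\zeta_j\le C|A_j|^{1/N}\int_\Omega|\nabla\zeta_j|\le C|A_j|^{1/N}\int_{A_j}(1+|\nabla v_j|).$$

Thus $\int_{A_j}\ell_\sigma(x,v_j,\nabla v_j)\ge c|A_j|$ for large $j$. On the rest of $\{a_j<v_j<b_j\}$ we have $\ell_\sigma\ge\rho_\sigma>0$. Since $|\{a_j<v_j<b_j\}|>0$, we get $J(v_j)>0$, a contradiction.

We now define $\overline\sigma$ by adding to $\sigma$ the finitely many fields $\tau$ given by (A). They vanish near the graphs of the minimizers, so the flux is still $\mathcal I$. Moreover,

$$\rho_{\overline\sigma}(x,u_s(x))\ge c\,\phi(s)\ \text{ for }s\in I',\qquad\rho_{\overline\sigma}\ge c\ \text{ outside }Q.\tag{15}$$

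On the graphs of the minimizers $R=0$ and $Z=0$, so $\rho_{\overline\sigma}=0$ there. $\square$

We record one more property of this field: *the map $(x,s)\mapsto\overline\sigma(x,u_s(x))$ is smooth on $\overline\Omega\times I'$.* Any singularity of $\overline\sigma$ thus comes from inverting the foliation.

## 4. Regularity and stability

### 4.1. The boundary layer

The obstruction to regularity is that the graphs of $U_s$ and $U_0$ meet along $\Sigma$ with different slopes, while an almost optimal field must be almost adapted to both.

**Lemma 4.1.** *Let $B$ be a ball centred on $\Sigma$. There is $c>0$, depending only on the data and on $B$, with the following property. If $\omega$ is a modulus, $\sigma$ is admissible, and $|\sigma^x(x,t)-\sigma^x(x,t')|\le\omega(|t-t'|)$ in $B\cap(\Omega\times\mathbb R)$, then*

$$\phi(s)+2\big(\mathcal I-\Phi_\sigma(u_0)\big)\ge c\,|s|\min\{|s|,\omega^{-1}(c|s|)\}\qquad\forall s\in I.\tag{16}$$

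**Proof.** Let $(x_0,u_0(x_0))$ be the centre of $B$. Let $V$ be the intersection of $\Omega$ with a ball about $x_0$, so small that over $V$ all the graphs of the $U_s$ lie in a compact subset of $B$. Put

$$q_s:=f_z(x,U_s,\nabla U_s),\qquad e_s:=|\sigma^x(x,U_s)-q_s|.$$

By (5), the averages over $h\in(0,\eta)$ of $\int_\Omega\ell_\sigma(x,U_s+h,\nabla U_s)\,dx$ tend to $E(U_s)-\Phi_\sigma(u_0)$. The integrand is nonnegative, and $\sigma^x$ is continuous in $t$ in $B$. So (7) and (9) give

$$E(U_s)-\Phi_\sigma(u_0)\ge c\int_V\Theta(e_s)\,dx.$$

We have $|U_s-U_0|\le C_1|s|d$. Near $\partial\Omega$ we have $\nabla W\cdot\nabla d\ge c$, and hence $|\nabla U_s-\nabla U_0|\ge c|s|$. By (2), after shrinking $V$, it follows that $|q_s-q_0|\ge2c_1|s|$ in $V$. Therefore

$$e_s+e_0\ge c_1|s|\qquad\text{on }\{x\in V:\ C_1|s|\,d(x)\le\omega^{-1}(c_1|s|)\}.$$

For $s\neq0$, this set has measure at least $c\min\{1,\omega^{-1}(c_1|s|)/|s|\}$. Adding the energy inequalities for $U_s$ and $U_0$ gives (16). $\square$

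### 4.2. The optimal modulus

**Proof of Theorem 2.2.** We compare the three conditions with

$$s^*=0\qquad\text{and}\qquad\phi(s)\ge c\,|s|\,\omega^{-1}(c|s|)\quad\forall s\in I.\tag{17}$$

Clearly (iii) implies (i).

*(i) implies (17).* Apply Lemma 4.1 with the modulus $C\omega$. By convexity $\omega^{-1}(c|s|)\le C|s|$ on $I$, so (16) yields the inequality in (17). Since $\phi(s^*)=0$, this inequality forces $s^*=0$.

*(ii) implies (17).* Inequality (6) gives uniqueness, so $\bar u=U_0$. By the Poincaré inequality, $\|\nabla U_s-\nabla U_0\|_{L^1}\ge c|s|$. It suffices to take $v=U_s$ in (6).

*(17) implies (iii).* The convex function $c\,\omega^{-1}(cr)$ competes in the definition of $\theta$, so $\theta_1(r)\ge c\,\omega^{-1}(cr)$. Let $X=(x,u_s(x))$ and $X'=(x',u_{s'}(x'))$ lie in $Q$. The function $\beta$ is odd, and convex on $[0,s_0]$, while $U_s$ is nondecreasing in $s$. Hence

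$$\varepsilon_1\theta_1(|s-s'|/2)\le|\beta(s)-\beta(s')|\le|u_s(x)-u_{s'}(x)|\le C|X-X'|.$$

By the concavity of $\omega$, we get $|s-s'|\le C\omega(|X-X'|)$. Now $\overline\sigma$ is a Lipschitz function of $(x,s)$ in $Q$. It is also bounded, and Lipschitz in $X$ away from $\Sigma$. Since $h\le C\omega(h)$ for bounded $h$, (iii) follows.

*(17) implies (ii).* Let $\bar u=U_0$. Let $H(r):=r\,\omega^{-1}(r)$ on $[0,1]$, continued affinely with its left slope at $1$. Then $H$ is convex and increasing, and $H\le C\Theta$. We claim that

$$\ell_{\overline\sigma}(x,t,z)\ge c\,H\big(c\,|z-\nabla\bar u(x)|\big).$$

Outside $Q$ this is clear, because there $\ell_{\overline\sigma}\ge c(1+|z|)$ by (3), (9) and (15).

On the leaf $s\in I'$, let $\psi:=f_q^*(x,t,\overline\sigma^x)$. It is smooth in $(x,s)$ and equals $\nabla\bar u$ for $s=0$, so $|\psi-\nabla\bar u|\le C_2|s|$. If $|z-\nabla\bar u|\le2C_2|s|$, the claim follows from $\ell_{\overline\sigma}\ge\rho_{\overline\sigma}\ge c\phi(s)$ and (17). Otherwise $|z-\psi|\ge|z-\nabla\bar u|/2$, and it follows from (9).

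Inequality (6) now results from the claim, (8) and Jensen's inequality. $\square$

**Proof of Corollary 2.3.** A calibration continuous up to the boundary satisfies (i) for some modulus, so the minimizer is unique. Conversely, let $s^*=0$. Then (17) holds for the modulus whose inverse is $\theta$ on $[0,s_0/2]$, continued affinely. This proves (a).

The smooth nonnegative function $\phi$ vanishes at $0$ to an even or infinite order. For $\omega(h)=h^\gamma$, condition (17) reads $\phi(s)\ge c|s|^{1+1/\gamma}$. By the equivalence of (17) and (ii), the vanishing order of $\phi$ is $2k$. Hence (17) holds exactly when $1+1/\gamma\ge2k$, which proves (b).

The first part of (c) is the last assertion of Lemma 3.1. If $k=1$, then $\beta$ is linear and $w\ge c$ on $\overline\Omega\times I$. So $(x,s)\mapsto(x,u_s(x))$ is a diffeomorphism up to the boundary, and $\overline\sigma$ is smooth. $\square$

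**Example 1.** Let $u_0=0$ and $f=\frac12|z|^2-\frac\lambda2t^2+\frac1{2m}t^{2m}$, with $m\ge2$ an integer.

For $\lambda<\lambda_1$, the unique minimizer $0$ has order $1$. For $\lambda>\lambda_1$, the function $0$ is not a minimizer, so uniqueness fails by symmetry.

For $\lambda=\lambda_1$, the unique minimizer is $0$. Testing with multiples of the first eigenfunction gives $k\ge m$. On the other hand, $\phi(s)\ge\frac1{2m}\int U_s^{2m}\ge cs^{2m}$, because $\int U_s=s$. So $k=m$. Every exponent $1,\frac13,\frac15,\dots$ is thus optimal for some problem, and $m=2$ is the example of the Introduction.

### 4.3. Lipschitz and polynomial fields

**Proof of Theorem 2.4.** (a) For $L\ge1$, Lemma 4.1 with $\omega(h)=Lh$ gives

$$2(\mathcal I-\mathcal I_L^*)\ge cs^2/L-\phi(s)\qquad\forall s\in I.$$

The lower bounds follow by taking $s=s^*$ if $s^*>0$, and $s$ a small multiple of $L^{-1/(2k-2)}$ if $s^*=0$.

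For the upper bounds, write $\overline\sigma$ in $Q$ in the form (10). This defines a new pair $(Z,R)$, smooth on $\overline\Omega\times I'$, which solves (11) and vanishes at $s=0$. Let $\xi(s)$ be smooth, equal to $s$ near $[0,s^*]$ and to $0$ near the endpoints of $I'$. For small $\eta>0$, apply (13) with the shift $\eta\xi$, and let $\sigma_\eta$ be the resulting field.

We have $\partial_s(u_s+\eta\xi)\ge\eta$, so $|\nabla\sigma_\eta|\le C/\eta$. The quantities $Z$, $\operatorname{div}_xZ$, $\mathcal E(u_s)$ and $\xi$ are all $O(|s|)$. Hence $R$ changes by $O(\eta s^2)$, and the term $\mathcal F$ in (12) changes by $O(\eta|\xi||Z|)=O(\eta s^2)$. By (15), on the new leaf of parameter $s$,

$$\rho_{\sigma_\eta}\ge c\,\phi(s)-C\eta s^2 .$$

Near the top and the bottom of $Q$, the difference $\sigma_\eta-\overline\sigma$ is vertical, independent of $t$, and $O(\eta)$ in $C^1$. We extend it constantly in $t$. The extended field is divergence free, and $\rho_{\sigma_\eta}\ge c-C\eta>0$ outside $Q$. Its flux is $\mathcal I$, since nothing has changed on the graph of $U_0$.

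It follows that $\sigma_\eta+(0,\kappa)$ is admissible for $\kappa:=\max_{I'}\big(C\eta s^2-c\phi(s)\big)$. It is $(C/\eta)$-Lipschitz and has flux $\mathcal I-\kappa|\Omega|$. Finally, $\kappa=O(\eta)$ in all cases, and $\kappa=O(\eta^{k/(k-1)})$ if $s^*=0$ and $1<k<\infty$. We conclude by taking $\eta=C/L$.

(b) A bounded field on the strip which is a polynomial in $t$ is Lipschitz in $t$, uniformly in $x$. The proof of Lemma 4.1 only uses the field near the graphs of $U_0$ and $U_s$. So it applies for $s$ in a neighbourhood of $[0,s^*]$, and gives $\phi(s)\ge cs^2$ there. Hence $s^*=0$ and $k=1$.

Conversely, let the minimizer $\bar u$ be unique and of order $1$. Then $\overline\sigma=(\partial_tS,-\operatorname{div}_xS)$ with $S$ smooth, and (15) gives $\rho_{\overline\sigma}\ge c|t-\bar u|^2$ on the strip. By Taylor's formula,

$$S=S_2+(t-\bar u)^3\,T,$$

where $S_2$ has degree at most $2$ in $t$ and $T$ is smooth. Replace $T$ by a polynomial at distance $\eta$ from it in $C^1(\overline\Omega\times[-M,M])$. The field changes by at most $C\eta|t-\bar u|^2$. For small $\eta$ it is still admissible on the strip, and its flux across the graph of $\bar u$ is unchanged. $\square$
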